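\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\bm 1}
\newcommand{\Ev}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\title{\bf Sharp Sampling Thresholds for Classical Multidimensional Scaling with Zero-Filled Missing Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each distance among $n$ i.i.d.\ sub-Gaussian points in a fixed dimension is observed with probability $q$ and is otherwise replaced by zero. Li, Tang, Charon and Priebe obtained a central limit theorem for the rows of the classical multidimensional scaling embedding when $nq\gg\log^4 n$. We determine how far this condition can be lowered, assuming that $nq\gg\log n$ and that $q$ has a limit below one. The condition $nq\gg\log^2 n$ always suffices, and the exponent $2$ is optimal. For Gaussian points the sharp threshold is $nq=(\kappa\log n)^2$, where $\kappa$ is the condition number of the covariance matrix. Below it the embedding loses whole dimensions and is inconsistent. Inside the critical window the probability of success follows an explicit Gumbel law. For Gaussian points and $nq\gg\log^2 n$ we also find the largest row error, including its constant. In that range the embedding is uniformly consistent if and only if $nq\gg\log^3 n$.
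\end{abstract}

\section{Background and Overview}

Many data sets record how far apart objects are but not where they lie. In sensor localization and molecular conformation, for example, coordinates have to be inferred from distances, and most of the distances are never measured. One of the simplest responses is to fill the gaps with zeros, apply classical multidimensional scaling (CMDS), and rescale the output \citep{Torgerson,Li}.

\citet{Li} gave this procedure a distributional theory. Let the points be i.i.d.\ and sub-Gaussian, and let each distance be observed with probability $q$. Their Theorem 3.3 says that each embedded point has a Gaussian mixture limit around its true position, provided $nq=\omega(\log^4n)$. In their discussion they also sketch a bound of order $\sqrt{\log n/n}$ for the largest row error of CMDS. For signal-plus-noise matrices with bounded latent positions, sparsity conditions of the same kind have since been lowered to order $\log n$ \citep{Xie}. One might expect the same here, because the observation graph is connected and nearly regular once $nq\gg\log n$.

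We show that this expectation is false, and we locate the true limits. The obstruction comes from the points rather than from the graph. A point at distance $R$ from the center has about $nq$ observed squared distances of size about $R^2$. They create an eigenvalue close to $R^2\sqrt{nq}/2$, whose eigenvector is concentrated on that point and its neighbors. The informative eigenvalues have order $nq$. In a Gaussian sample $R^2$ reaches order $\log n$, so the two kinds of eigenvalue cross when $nq$ has order $\log^2n$. We prove that the central limit theorem holds, with unchanged covariance, all the way to this crossing, and that consistency is lost just beyond it. Uniform consistency has a separate threshold of order $\log^3n$.

\subsection{Review of Classical Multidimensional Scaling}

Let $\Delta$ be a symmetric $n\times n$ matrix with zero diagonal, let $\Delta^2$ be its entrywise square, and put $P=I-\one\one^\top/n$. CMDS in dimension $d$ has three steps.
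\begin{enumerate}
\item Form $\hat B=-\frac12P\Delta^2P$.
\item Collect the $d$ largest eigenvalues of $\hat B$ in a diagonal matrix $\hat S$, and corresponding orthonormal eigenvectors in $\hat U$.
\item Return $\hat X=\hat U\hat S_+^{1/2}$, where the subscript denotes the positive part.
\end{enumerate}
We draw $\hat U$ uniformly among the admissible choices, so that signs and ties are resolved without reference to the labels of the points. Rows of matrices are written as column vectors, and $\|\cdot\|$ is the Euclidean or spectral norm.

\section{Noise Model and Embedding}

\subsection{The Missing Distance Model}

Let $Z_1,\dots,Z_n$ be i.i.d.\ with law $F$ on $\R^d$, and let $Z$ be the matrix with these rows. Let $A$ be the adjacency matrix of an independent Erd\H os--R\'enyi graph with edge probability $q=q_n$. We observe
\[
\Delta_{ij}=A_{ij}\|Z_i-Z_j\|.
\]
This is Model 3 of \citet{Li}. Two assumptions are in force throughout.
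\begin{enumerate}
\item[(i)] The dimension $d$ is fixed. The law $F$ is fixed and sub-Gaussian, and its covariance $\Xi$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Without loss of generality its mean is zero.
\item[(ii)] $nq/\log n\to\infty$ and $q\to q_\infty\in[0,1)$.
\end{enumerate}
Put $\kappa=\lambda_1/\lambda_d$. The target is the centered configuration $X=PZ$, and its estimate is $Y=q^{-1/2}\hat X$. The limit law of \citet{Li} is
\[
\mathcal L=\int\mathcal N(0,\Sigma(z))\,dF(z),\qquad
\Sigma(z)=\frac{1-q_\infty}{4}\,\Xi^{-1}\E\bigl[\|z-Z_1\|^4Z_1Z_1^\top\bigr]\Xi^{-1}.
\]

Near a threshold, success and failure can both have positive probability. We therefore define the two outcomes relative to events $\Ev_n$ that are invariant under relabeling of the points.

We say that \emph{the central limit theorem holds on $\Ev_n$} if there are random orthogonal matrices $W_n$ such that, for every fixed $i$ and bounded continuous $\varphi$,
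\[
\E\Bigl[1_{\Ev_n}\,\varphi\bigl(\sqrt{nq}\,(W_n^\top Y_i-X_i)\bigr)\Bigr]-\Pp(\Ev_n)\int\varphi\,d\mathcal L\to0 .
\]
We say that \emph{the embedding collapses on $\Ev_n$} if there are random $d\times d$ matrices $Q_n$ of rank less than $d$, with $\|Q_n\|\le1$, such that for every $\varepsilon>0$
\[
1_{\Ev_n}\,n^{-1}\#\{i:\|Y_i-Q_nX_i\|>\varepsilon\}\to0\quad\text{in probability}.
\]
If no event is named, $\Ev_n$ is the whole sample space. The first property is then the conclusion of Theorem 3.3 of \citet{Li}. Collapse implies that, for some $c=c(F)>0$ and every fixed $i$,
\begin{equation}\label{eq:short}
\Pp\bigl(\Ev_n\cap\{\|Y_i\|\le\|X_i\|-c\}\bigr)\ge c\,\Pp(\Ev_n)-o(1);
\end{equation}
see Lemma \ref{lem:collapse}. No orthogonal alignment can remove such an error.

\subsection{Related Works}

The closest result is the theorem of \citet{Li} just described. \citet{VA1} proved minimax rates for CMDS under general noise, including the uniform rate $\sqrt{\log n/n}$. \citet{VA2} derived a Gumbel limit for the largest studentized row error. Both papers assume a bounded configuration, and their Gumbel law concerns a different quantity from ours. \citet{Zhang} bound the Frobenius error of low-rank completion followed by CMDS, for bounded distances and $nq\ge\log n$. The row-wise limit theorems of \citet{Xie} reach sparsity of order $\log n$, again for bounded latent positions. Boundedness excludes the effects studied here.

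Localized eigenvectors caused by vertices of atypically high degree are well understood \citep{KS,BBK}, as are the Poisson statistics of their eigenvalues \citep{ADK}. They are a known obstacle in very sparse matrix completion \citep{KMO,BCN}. \citet{TY} relate outlying eigenvalues of sparse Wigner matrices to large row norms. In our range all degrees are asymptotically equal, and the large rows come from the tails of $F$.

Our proofs borrow several ideas. The decomposition into stars goes back to \citet{KS}. Series expansions of eigenvectors are used by \citet{Cape}, and leave-one-out arguments by \citet{AFWZ}. The passage from a Frobenius bound to a single row by exchangeability appears in the appendix of \citet{Li}. The main difference in our setting is that the noise need not be smaller than the signal: in the critical window, the ratio of the noise norm to the smallest signal eigenvalue tends to one.

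\section{Main Results}

The outcome is governed by the most remote sample point, through
\[
\theta_n=\frac{\max_i\|Z_i\|^2}{2\sqrt{nq}} .
\]

\subsection{Main Theorems}

The first theorem applies to every sub-Gaussian law. The other three concern Gaussian points and give, in turn, the threshold, the critical window, and the uniform error. All proofs are in the Appendix.

\begin{theorem}[A dichotomy for sub-Gaussian points]\label{thm:general}
Assume (i) and (ii), and fix $\varepsilon\in(0,\lambda_d)$. The central limit theorem holds on $\{\theta_n\le\lambda_d-\varepsilon\}$, and the embedding collapses on $\{\theta_n\ge\lambda_d+\varepsilon\}$. In particular, the central limit theorem holds whenever $nq=\omega(\log^2n)$.
\end{theorem}

\begin{theorem}[The sharp threshold for Gaussian points]\label{thm:gauss}
Assume (i) and (ii), let $F=\mathcal N(0,\Xi)$, and suppose that $\sqrt{nq}/\log n\to\gamma\in[0,\infty]$.
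\begin{enumerate}
\item[(a)] If $\gamma>\kappa$, the central limit theorem holds.
\item[(b)] If $\gamma<\kappa$, the embedding collapses.
\item[(c)] Suppose that $\gamma<\kappa$ and that $\lambda_1/\gamma\in(0,\infty]$ is not an eigenvalue of $\Xi$. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\Xi$ whose eigenvalues exceed $\lambda_1/\gamma$. Then there are orthogonal $W_n$ such that $W_n^\top Y_i-\Pi Z_i\to0$ in probability for every fixed $i$.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition $nq=\omega(\log^2n)$ is thus exactly what is needed for a theorem that covers all sub-Gaussian laws in a dimension $d\ge2$. If $nq/\log^2n$ is bounded along a subsequence, then CMDS is inconsistent for every Gaussian law with a sufficiently large condition number.
\end{remark}

\begin{theorem}[The critical window]\label{thm:window}
Assume (i), let $F=\mathcal N(0,\Xi)$, and let $m$ be the multiplicity of $\lambda_1$. Suppose that for some $\xi\in\R$
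\[
\sqrt{nq}=\kappa\Bigl(\log n+\bigl(\tfrac m2-1\bigr)\log\log n+\xi+o(1)\Bigr).
\]
Let $\Ev_n=\{\max_i\sum_j\Delta_{ij}^4<(2nq\lambda_d)^2\}$. Then the central limit theorem holds on $\Ev_n$, the embedding collapses on the complement of $\Ev_n$, and
\[
\Pp(\Ev_n)\to\exp(-\beta e^{-\xi}),\qquad
\beta=\frac{\exp\bigl(1+\frac{\tr\Xi}{2\lambda_1}+\frac1{8\kappa^2}\bigr)}{\Gamma(m/2)\prod_{a>m}(1-\lambda_a/\lambda_1)^{1/2}} .
\]
\end{theorem}

\begin{theorem}[The exact uniform error]\label{thm:uniform}
Assume (i) and (ii), let $F=\mathcal N(0,\Xi)$, and suppose that $nq=\omega(\log^2n)$. Then
\[
\min_{W^\top W=I}\ \max_{i\le n}\|W^\top Y_i-X_i\|
=(1+o_P(1))\,\lambda_1\sqrt{\frac{1-q}{\lambda_d\,nq}}\,\Bigl(\frac{2\log n}{3}\Bigr)^{3/2}.
\]
In this range the left side tends to zero in probability if and only if $nq=\omega(\log^3n)$.
\end{theorem}

\begin{remark}
For constant $q\in(0,1)$ the largest error has order $\log^{3/2}n/\sqrt n$. The uniform rate $\sqrt{\log n/n}$, sketched by \citet{Li} and proved for bounded configurations by \citet{VA1}, is therefore too small by a factor of order $\log n$ for Gaussian points in this model.
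\end{remark}

\section{Examples}

\subsection{Gaussian Points in the Plane}

Let $\Xi=I_2$ and $\sqrt{nq}=\log n+\xi$. By Theorem \ref{thm:window}, the probability of success tends to $\exp(-e^{17/8-\xi})$.

Now let $\Xi=\diag(4,1)$ and $nq=c\log^2n$. Theorem \ref{thm:gauss} gives three regimes. For $0<c<1$, all but a vanishing fraction of the points are embedded near the origin. For $1<c<16$, they are embedded near a line, on which their first coordinates are recovered. For $c>16$, both coordinates are recovered and the central limit theorem holds.

\subsection{Lighter Tails}

Suppose that $-\log\Pp(\|Z_1\|>t)\sim t^p$ with $2\le p<4$. Then $\max_i\|Z_i\|^2\sim(\log n)^{2/p}$ in probability, and Theorem \ref{thm:general} gives a sharp threshold at
\[
nq=\frac{(\log n)^{4/p}}{4\lambda_d^2}.
\]
Every exponent in $(1,2]$ is therefore the correct one for some sub-Gaussian law.

\section{Discussion}

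Our lower bounds concern zero-filled CMDS and not the information in the data. When $nq\gg\log n$ the observation graph is generically globally rigid with high probability \citep{LNPR}, so the observed distances determine a Gaussian configuration exactly, up to a rigid motion. CMDS nevertheless needs order $\log^2n$ distances per point to place a typical point. Even when $nq\gg\log^2n$, it misplaces some points unless $nq\gg\log^3n$.

Different points are responsible for the two thresholds. Collapse is triggered by the most remote ones, whose squared norm is about $2\lambda_1\log n$. The uniform error is attained, to first order, by points with squared norm about $\frac43\lambda_1\log n$. These have smaller variance, but there are about $n^{1/3}$ of them.

We have not treated $nq=O(\log n)$, growing dimension, or the size of the uniform error when $nq$ has order $\log^2n$. Our statements are limits, and we give no rate of convergence in the critical window.

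\appendix
\section{Appendix: Proofs of Stated Results}

Write $k=nq$ and $L=\log n$. Positive constants $c,C$ may depend on $F$ and may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one. Orders of magnitude of matrices refer to the spectral norm unless stated otherwise. Put
\[
s_i=\tfrac12\|Z_i\|^2,\qquad s_*=\max_is_i,\qquad
w_{ij}=\tfrac12\|Z_i-Z_j\|^2=s_i+s_j-Z_i^\top Z_j .
\]
Then $\theta_n=s_*/\sqrt k$, w.h.p.\ $s_*\le CL$, and
\begin{equation}\label{eq:w}
w_{ij}\le2(s_i+s_j),\qquad |w_{ij}-s_i|\le3\sqrt{s_*s_j}.
\end{equation}
Define
\[
H_{ij}=-A_{ij}w_{ij}/k,\qquad G_{ij}=-(A_{ij}-q)w_{ij}/k,\qquad N=PGP,\qquad \rho_i=\|He_i\|.
\]
Thus $G_{ij}-H_{ij}=w_{ij}/n$. With $x=X/\sqrt n$ we have the exact identity
\[
M:=\hat B/k=PHP=xx^\top+N .
\]
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$, and let $\Lambda=\diag(\mu_1,\dots,\mu_d)$. By Weyl's inequality,
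\begin{equation}\label{eq:weyl}
\mu_{d+1}\le\|G\|.
\end{equation}
Let $\Xi_n=x^\top x=\Xi+O_P(n^{-1/2})$ have eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ and orthonormal eigenvectors $f_1,\dots,f_d$. Finally put $U=x\Xi_n^{-1/2}$, which has orthonormal columns.

We first show that a spectral gap of size $k^{-2/3}$ is enough for the central limit theorem. We then show that an upward displacement of the same size forces collapse, and we locate the eigenvalues that decide between the two cases.

\subsection{A Small Gap Suffices}

\begin{lemma}\label{lem:moments}
Let each of $g,g'$ be $\one$ or a column of $Z$. For $j=1,2,3$,
\[
\|G^jg\|/\sqrt n=O_P(k^{-j/2}),\qquad g^\top Gg'/n=O_P((nk)^{-1/2}).
\]
Consequently $N^jx=O_P(k^{-j/2})$, $x^\top Nx=O_P(1/k)$, and $Nx=GZ/\sqrt n+O_P(1/k)$.
\end{lemma}

\begin{proof}
Expand $\E[g^\top G^{2j}g]$ as a sum over walks of length $2j$. A walk contributes only if it uses each of its edges at least twice. It then has $p\le j$ distinct edges and at most $p+1$ vertices. Since $\E|A_{12}-q|^r\le q$ for $r\ge2$ and $F$ has all moments, its contribution is at most $Cq^pk^{-2j}$ in absolute value. The total is at most $C\sum_{p\le j}n^{p+1}q^pk^{-2j}\le Cnk^{-j}$. Likewise $\E(g^\top Gg')^2\le Cn^2q/k^2=Cn/k$.

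For the consequences, substitute $x=PZ/\sqrt n$ and $P=I-\one\one^\top/n$. Each column of $N^jx$ becomes a bounded number of terms. Each term is a vector $G^{j_0}g/\sqrt n$ multiplied by scalars $\one^\top G^{j_l}g'/n$, with exponents summing to $j$. This gives the first claim. The other two follow from the same substitution, using $Z^\top\one/n=O_P(n^{-1/2})$ and $(nk)^{-1/2}\le1/k$.
\end{proof}

In particular,
\begin{equation}\label{eq:U}
MU=U\Xi_n+O_P(k^{-1/2}),\quad U^\top MU=\Xi_n+O_P(1/k),\quad N-G=O_P(k^{-1/2}).
\end{equation}
Hence $\mu_d\ge\lambda_d-o_P(1)$, and w.h.p.\ $P\hat U=\hat U$ and $Y=\sqrt n\,\hat U\Lambda^{1/2}$.

A better approximate invariant subspace is spanned by
\[
V=x+Nx\,\Xi_n^{-1}+N^2x\,\Xi_n^{-2}.
\]
Put $\Theta=x^\top V$. By Lemma \ref{lem:moments}, $V-x=O_P(k^{-1/2})$, and both $\Theta$ and $V^\top V$ equal $\Xi_n+O_P(1/k)$. Direct multiplication gives
\begin{equation}\label{eq:V}
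MV-V\Theta=(V-x)(\Xi_n-\Theta)+N^3x\,\Xi_n^{-2}=O_P(k^{-3/2}).
\end{equation}

\begin{lemma}\label{lem:gap}
Let $\mathcal G_n=\{\mu_{d+1}\le\hat\lambda_d-k^{-2/3}\}$. There are orthogonal $W_n$ such that, on $\mathcal G_n$,
\begin{equation}\label{eq:lin}
\|YW_n-X-GZ\,\Xi^{-1}\|_F=O_P(\sqrt n\,k^{-5/6}).
\end{equation}
Suppose that $\Pp(\Ev_n\setminus\mathcal G_n)\to0$, and that $\Ev_n$ agrees up to probability $o(1)$ with an event determined by $(Z_j,A_{jl})_{j,l\ne1}$. Then the central limit theorem holds on $\Ev_n$.
\end{lemma}

\begin{proof}
Work on $\mathcal G_n$, and let $V_\perp=(I-\hat U\hat U^\top)V$. We have
\[
\tr\bigl(V_\perp^\top(V_\perp\Theta-MV_\perp)\bigr)\ge(\hat\lambda_d-\|\Theta-\Xi_n\|-\mu_{d+1})\|V_\perp\|_F^2 .
\]
The factor in parentheses on the right is w.h.p.\ at least $k^{-2/3}/2$. Since $\hat U\hat U^\top$ commutes with $M$, \eqref{eq:V} gives $\|V_\perp\|_F=O_P(k^{-5/6})$.

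Let $K=\hat U^\top V$. Then $K^\top K=\Xi_n+O_P(1/k)$, so $K$ and $K^{-1}$ are bounded w.h.p. Multiplying \eqref{eq:V} by $\hat U^\top$ gives $\Lambda K=KK^\top K+O_P(1/k)$, so $\Lambda=KK^\top+O_P(1/k)$. Take $W_n=(KK^\top)^{-1/2}K$, or $W_n=I$ if this is undefined. The matrix square root is Lipschitz on matrices bounded below by $cI$, so $\Lambda^{1/2}W_n=K+O_P(1/k)$. Therefore
\[
YW_n/\sqrt n=V-V_\perp+O_P(1/k),
\]
and Lemma \ref{lem:moments} yields \eqref{eq:lin}.

The construction does not depend on the labels. On the part of $\mathcal G_n$ where the left side of \eqref{eq:lin} is at most $t\sqrt n\,k^{-5/6}$, each row of the remainder therefore has second moment at most $t^2k^{-5/3}$. So on $\mathcal G_n$,
\[
\sqrt k\,(W_n^\top Y_1-X_1)=-\Xi^{-1}k^{-1/2}\sum_{j\ne1}(A_{1j}-q)w_{1j}Z_j+O_P(k^{-1/3}).
\]
Condition on $Z$ and on the edges that avoid vertex $1$. The main term is a sum of independent centered vectors. Its covariance is $\Sigma(Z_1)+o_P(1)$, and the fourth moments of its terms add up to $O_P(1/k)$. By Lyapunov's theorem its conditional characteristic function is $\exp(-t^\top\Sigma(Z_1)t/2)+o_P(1)$. The event approximating $\Ev_n$ is measurable for this conditioning and independent of $Z_1$. This proves the claim for $i=1$, and by exchangeability for every $i$.
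\end{proof}

\subsection{The Spectrum of the Noise}

Because $k/L\to\infty$, Chernoff's bound shows that w.h.p.\ all degrees are $(1+o(1))k$. We also use the following published fact: if $k\ge L$, then w.h.p.\ $\|A-\E A\|\le C\sqrt k$ (\citealp{FO}; see also \citealp[Theorem 2.1]{LLV}). Write $G_{JJ}$ for the matrix obtained from $G$ by zeroing all entries outside $J\times J$. The formula $w_{ij}=s_i+s_j-Z_i^\top Z_j$ expresses $kG$ as a sum of $d+2$ products of $A-\E A$ with diagonal matrices. So w.h.p.
\begin{equation}\label{eq:crude}
\|G_{JJ}\|\le Ck^{-1/2}\max_{i\in J}s_i\qquad\text{for all }J .
\end{equation}

Given $A$, the sum $\sum_jA_{ij}s_j$ has i.i.d.\ sub-exponential terms. Chernoff's bound and a union bound show that w.h.p.\ it is at most $Ck$ for all $i$. By \eqref{eq:w}, $|\rho_i-s_i\sqrt{\deg i}/k|\le C\sqrt{s_*/k}$. Hence w.h.p., uniformly in $i$,
\begin{equation}\label{eq:rho}
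\rho_i=(1+o(1))s_i/\sqrt k+o(1).
\end{equation}

The next proposition replaces the constant in \eqref{eq:crude} by one. Suppose that $k\le L^3$. Put $\tau=k^{1/5}$ and $T=\{i:s_i>\tau\}$. Call the vertices of $T$ heavy and the others light. Let $J_0$ be the set of light vertices with no heavy neighbor. The number $h_i$ of heavy neighbors of $i$ is binomial, and both its mean and $\Pp(i\in T)$ are at most $e^{-c\tau}$ for large $n$. Thus $\Pp(h_i\ge b)\le e^{-c\tau b}$ for integers $b\ge1$. A union bound and Markov's inequality give, w.h.p.,
\begin{equation}\label{eq:heavy}
\max_ih_i\le CL/\tau,\qquad |J_0^c|\le nk^{-4}.
\end{equation}

\begin{proposition}\label{prop:norm}
Suppose that $k\le L^3$. The submatrix of $G$ formed by the rows in $J_0$ has norm $o_P(1)$. Moreover, uniformly over all sets $J$,
\[
\|G_{JJ}\|\le k^{-1/2}\max_{i\in J}s_i+o_P(1+\theta_n).
\]
\end{proposition}

\begin{proof}
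Let $H'$ keep the entries of $H$ with at least one heavy index. The light-by-light block of $G$ has norm $O_P(\tau/\sqrt k)$ by \eqref{eq:crude}. The entries $w_{ij}/n$ with a heavy index have expected sum of squares at most $C\Pp(1\in T)^{1/2}=o(1)$. Thus $G=H'+o_P(1)$. The rows of $H'$ in $J_0$ vanish, which proves the first claim.

W.h.p.\ every set of $p\le nk^{-4}$ vertices spans at most $3p/2$ edges. Indeed, the probability that some set of size $p$ spans more is at most
\[
(en/p)^p(pq)^{3p/2}\le(ek^{-1/2})^p,
\]
and these bounds sum to $o(1)$. By \eqref{eq:heavy}, this applies to all subsets of $J_0^c$.

We claim that each edge meeting $T$ can be assigned to one of its endpoints so that a light vertex receives at most one edge and a heavy vertex at most three. By Hall's theorem, it is enough to show that a family of such edges with $a$ light and $b$ heavy endpoints has at most $a+3b$ members. Delete the light vertices that have degree one in the family, together with their edges. Suppose that $a'$ light vertices and $e'$ edges remain. No edge joins two light vertices, so $2a'\le e'\le\frac32(a'+b)$. Hence $e'=2e'-e'\le a'+3b$. Restoring the $a-a'$ deleted edges proves the claim.

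The edges assigned to light vertices form vertex-disjoint stars with heavy centers. The norm of a weighted star is the Euclidean norm of its weights. So this part of $H'$, restricted to $J\times J$, has norm at most $\max_{i\in J}\rho_i$.

The other part is $R+R^\top$, where $R_{ij}=H_{ij}$ if the edge $ij$ is assigned to the heavy vertex $j$, and $R_{ij}=0$ otherwise. Each column of $R$ has at most three nonzero entries. By Cauchy--Schwarz and \eqref{eq:heavy},
\[
\|R\|^2\le3\max_i\sum_jR_{ij}^2\le3\max_ih_i\,(4s_*/k)^2\le C\theta_n^2/\tau .
\]
Now apply \eqref{eq:rho}.
\end{proof}

For the matching lower bound we attach a unit vector to each remote point:
\[
v_i=(e_i+He_i/\rho_i)/\sqrt2 .
\]

\begin{lemma}\label{lem:stars}
Suppose that $k\le L^3$. Let $S$ be a set determined by $Z$ such that w.h.p.\ $|S|\le n^{1/5}$ and $s_i\ge c\sqrt k$ for all $i\in S$. Let $\nu_1\ge\nu_2\ge\cdots$ list the numbers $\hat\lambda_1,\dots,\hat\lambda_d$ and $\rho_i$, $i\in S$. Let $\mathcal V$ be the span of the columns of $U$ and the $v_i$, $i\in S$. Then the compression of $M$ to $\mathcal V$ has eigenvalues $\nu_a+O_P(1/k)$, uniformly in $a$. In particular $\mu_a\ge\nu_a-O_P(1/k)$.
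\end{lemma}

\begin{proof}
The set $S$ is independent of the graph. Given $S$, the expected number of paths of length at most four joining two of its vertices, plus cycles of length at most four through one of them, is $O(|S|^2k^4/n)$. So w.h.p.\ there are none. The matrix $V_S$ with columns $v_i$ then satisfies
\[
V_S^\top V_S=I,\qquad V_S^\top HV_S=\diag(\rho_i).
\]
A unit vector $v$ in its range has at most $3kn^{1/5}$ nonzero entries, and the absolute column sums of $H$ are at most $CL$. So $v$ and $Hv$ have $\ell_1$ norm at most $n^{1/10+o(1)}$. The entries of $U$ are $O(\sqrt{L/n})$ w.h.p., and $M=PHP$. It follows that w.h.p.
\begin{equation}\label{eq:local}
\|U^\top V_S\|+\|U^\top HV_S\|+\|(M-H)V_S\|\le n^{-1/3}.
\end{equation}
For $\Psi=[U,V_S]$, \eqref{eq:U} and \eqref{eq:local} give $\Psi^\top\Psi=I+O(n^{-1/3})$ and
\[
\Psi^\top M\Psi=\Xi_n\oplus\diag(\rho_i)+O_P(1/k).
\]
Orthonormalizing $\Psi$ changes the last matrix by $O(Ln^{-1/3})=o(1/k)$. The conclusions follow from Weyl's inequality and Cauchy interlacing.
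\end{proof}

\subsection{Collapse, and the Proofs of Theorems \ref{thm:general} and \ref{thm:gauss}}

\begin{lemma}\label{lem:collapse}
Suppose that $k\le L^3$, and put $Q=\hat U^\top U$.
\begin{enumerate}
\item[(a)] $\sum_{i\in J_0}\|Y_i-QX_i\|^2=o_P(n)$, and $Y_i-QX_i=o_P(1)$ for every fixed $i$.
\item[(b)] The embedding collapses on the event that $\mu_a\ge\hat\lambda_a+k^{-2/3}$ for some $a\le d$.
\end{enumerate}
Furthermore, for any $k$, collapse on $\Ev_n$ implies \eqref{eq:short}.
\end{lemma}

\begin{proof}
(a) The eigenvalue equation reads
\[
Y/\sqrt n=x\,\Xi_n^{1/2}Q^\top\Lambda^{-1/2}+N\hat U\Lambda^{-1/2}.
\]
On the rows in $J_0$ the second term is $o_P(1)$, by \eqref{eq:U} and Proposition \ref{prop:norm}. Also by \eqref{eq:U},
\begin{equation}\label{eq:overlap}
|\mu_b-\hat\lambda_j|\,|(Qf_j)_b|=O_P(k^{-1/2}),\qquad b,j\le d.
\end{equation}
Since $|(\hat\lambda_j/\mu_b)^{1/2}-1|\le C|\mu_b-\hat\lambda_j|$ w.h.p., we get $\Xi_n^{1/2}Q^\top\Lambda^{-1/2}=Q^\top+o_P(1)$. This proves the first statement. The second follows by exchangeability and \eqref{eq:heavy}.

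(b) By \eqref{eq:V}, $MV-V\Xi_n=O_P(1/k)$. Hence $|\mu_b-\hat\lambda_j|\,|(\hat U^\top Vf_j)_b|=O_P(1/k)$. For $b\le a\le j$ the first factor is at least $k^{-2/3}$. As $Vf_j=\hat\lambda_j^{1/2}Uf_j+O_P(k^{-1/2})$, we obtain $(Qf_j)_b=O_P(k^{-1/3})$ for these indices. The span of $f_a,\dots,f_d$ has dimension $d-a+1$, so it contains a unit vector $f$ annihilated by the last $d-a$ rows of $Q$. Then $Qf=o_P(1)$, and $Q_n=Q(I-ff^\top)$ has the required properties by (a).

It remains to derive \eqref{eq:short}. W.h.p.\ $\Xi_n\succeq\lambda_dI/2$ and $n^{-1}\sum_i\|X_i\|^4\le C$. The Paley--Zygmund and Markov inequalities then show that, for every unit vector $f$, at least $cn$ indices satisfy $|f^\top X_i|\ge c$ and $\|X_i\|\le C$. Take $f\in\ker Q_n$. For these indices $\|Q_nX_i\|^2\le\|X_i\|^2-c^2$, so $\|Q_nX_i\|\le\|X_i\|-c^2/(2C)$. Collapse and exchangeability now give \eqref{eq:short}.
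\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We may treat the values of $n$ with $k>L^3$ and those with $k\le L^3$ separately. In the first case $\theta_n$ and $\|G\|$ tend to zero in probability, the latter by \eqref{eq:crude}. So \eqref{eq:weyl} and Lemma \ref{lem:gap} prove the theorem.

Let $k\le L^3$. On $\{\theta_n\le\lambda_d-\varepsilon\}$, Proposition \ref{prop:norm} and \eqref{eq:weyl} give $\mu_{d+1}\le\lambda_d-\varepsilon+o_P(1)$. Omitting $Z_1$ from the maximum in $\theta_n$ changes this event with probability $o(1)$, so Lemma \ref{lem:gap} applies.

On $\{\theta_n\ge\lambda_d+\varepsilon\}$, let $S$ consist of one index that maximizes $s_i$. Off this event let $S$ be empty. Put $r=\#\{j:\lambda_j>\lambda_d\}$ and $\lambda_0=\infty$. By Lemma \ref{lem:stars} and \eqref{eq:rho}, on the event we have
\[
\mu_{r+1}\ge\min(\lambda_r,\lambda_d+\varepsilon)-o_P(1),
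\]
whereas $\hat\lambda_{r+1}=\lambda_d+o_P(1)$. Lemma \ref{lem:collapse}(b) gives collapse. Finally, $k=\omega(L^2)$ implies $\theta_n=o_P(1)$.
\end{proof}

For Gaussian $F$, the variable $s_i/\lambda_1$ is the sum of a $\mathrm{Gamma}(m/2,1)$ variable and an independent variable $\zeta_i\ge0$ contributed by the eigenvalues below $\lambda_1$. We have $\E e^{(1+\eta)\zeta_i}<\infty$ for some $\eta>0$, and $\E e^{\zeta_i}=\prod_{a>m}(1-\lambda_a/\lambda_1)^{-1/2}$. Conditioning on $\zeta_i$ and using dominated convergence gives, as $u\to\infty$,
\begin{equation}\label{eq:tail}
\Pp(s_i/\lambda_1>u)\sim c_0u^{m/2-1}e^{-u},\qquad c_0=\E e^{\zeta_i}/\Gamma(m/2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
By \eqref{eq:tail}, each of the $d$ largest $s_i$ is $(1+o_P(1))\lambda_1L$. So $\theta_n\to t:=\lambda_1/\gamma$ in probability, and (a) and (b) follow from Theorem \ref{thm:general}.

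For (c), apply Lemma \ref{lem:stars} to the indices of these $d$ points. It gives $\mu_d\ge t'$ w.h.p.\ for every $t'<t$. By \eqref{eq:overlap}, $Qf_j=o_P(1)$ whenever $\lambda_j<t$. If $\lambda_j>t$, then $t$ is finite, and $\mu_{d+1}\le t+o_P(1)$ by \eqref{eq:weyl} and Proposition \ref{prop:norm}. The first relation in \eqref{eq:U} then forces $(I-\hat U\hat U^\top)Uf_j=o_P(1)$. Hence $Q^\top Q\to\Pi$ in probability. Write $Q=W_n(Q^\top Q)^{1/2}$ with $W_n$ orthogonal, and use Lemma \ref{lem:collapse}(a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:window}}

Here $\sqrt k\sim\kappa L$. Put $\rho_*=\max_i\rho_i$, so that $\Ev_n=\{\rho_*<\lambda_d\}$. Let $S=\{i:s_i>0.9\lambda_1L\}$. By \eqref{eq:tail}, w.h.p.\ $1\le|S|\le n^{1/5}$, so Lemma \ref{lem:stars} applies. The window has width of order $k^{-1/2}$ on the scale of the eigenvalues, and we first need an upper bound that is more accurate than this.

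\begin{lemma}\label{lem:fine}
We have $\mu_{d+1}\le\max(\rho_*,\,0.96\lambda_d)+O_P(k^{-3/5})$.
\end{lemma}

\begin{proof}
Write $j\sim l$ if $A_{jl}=1$. By \eqref{eq:heavy}, w.h.p.\ every vertex $j$ satisfies
\[
\sum_{l\sim j}s_l^2\le2k\tau^2+CL^3/\tau\le Ck^{7/5}.
\]
For $i\in S$ we have $Hv_i-\rho_iv_i=(H^2e_i-\rho_i^2e_i)/(\sqrt2\rho_i)$, with $\rho_i\ge c$. Recall from the proof of Lemma \ref{lem:stars} that there are no short cycles through $S$ and no short paths between its vertices. So this vector is supported on the vertices at distance two from $i$, each of which is reached by one path, and the supports for different $i$ are disjoint. Using $H_{ij}^2\le C/k$ and \eqref{eq:w},
\[
\|Hv_i-\rho_iv_i\|^2\le C\sum_{j\sim i}\sum_{l\sim j}H_{ij}^2H_{jl}^2
\le\frac C{k^3}\sum_{j\sim i}\sum_{l\sim j}(s_j^2+s_l^2)\le Ck^{-3/5}.
\]
Split $M$ into blocks $M_{11},M_{12},M_{22}$ according to $\mathcal V\oplus\mathcal V^\perp$. The last display, \eqref{eq:U} and \eqref{eq:local} give $M_{12}=O_P(k^{-3/10})$.

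The entries $w_{ij}/n$ with an index in $S$ have Frobenius norm $o_P(1)$, and no edge lies inside $S$. Therefore
\[
G=G_{S^cS^c}+\sum_{i\in S}\bigl(e_i(He_i)^\top+(He_i)e_i^\top\bigr)+o_P(1).
\]
The $i$th summand is at most $\rho_iv_iv_i^\top$ in the positive semidefinite order. A vector in $\mathcal V^\perp$ is orthogonal to the columns of $x$ and to every $v_i$. So \eqref{eq:U} and Proposition \ref{prop:norm} give $M_{22}\preceq(0.9\lambda_d+o_P(1))I$.

With $c_1=0.05\lambda_d$, the inequality $2ab\le a^2/c_1+c_1b^2$ shows that
\[
M\preceq\bigl(M_{11}+c_1^{-1}\|M_{12}\|^2I\bigr)\oplus(M_{22}+c_1I).
\]
By Lemma \ref{lem:stars}, the $(d+1)$th eigenvalue of $M_{11}$ is at most $\rho_*+O_P(1/k)$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:gumbel}
For every $u\in\R$, $\ \Pp\bigl(\sqrt k(\rho_*-\lambda_d)/\lambda_1\le u\bigr)\to\exp(-\beta e^{-\xi-u})$.
\end{lemma}

\begin{proof}
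Put $b_n=\sqrt k/\kappa$ and $y_i=s_i/\lambda_1-b_n$, and note that $\sqrt k\lambda_d=\lambda_1b_n$. By \eqref{eq:tail}, $n\Pp(y_i>y)\to c_0e^{-\xi-y}$ for each $y$, and $n\Pp(y_i>-y)\le Ce^{2y}$ for all $y\ge0$. Fix a large integer $b$, and call $i$ extreme if $y_i>-b$. The extreme $y_i$ converge to a Poisson process on $(-b,\infty)$ with intensity $c_0e^{-\xi-y}dy$.

For $\varepsilon,\eta'\in(0,1)$, Markov's inequality applied to $\exp((1-\eta')s_i/\lambda_1+\eta\zeta_i)$ gives
\[
n\Pp(y_i>-b,\ \zeta_i>\varepsilon L)\le n^{\eta'-\eta\varepsilon+o(1)}.
\]
Choosing $\eta'<\eta\varepsilon$ shows that every extreme point has $\zeta_i=o_P(L)$. Hence it has $Z_i^\top\Xi Z_i=(2\lambda_1+o_P(1))s_i$.

Given $Z$, the quantity $k\rho_i^2=k^{-1}\sum_jA_{ij}w_{ij}^2$ is a sum of independent terms, which are bounded by a constant when $s_*\le CL$. Its mean is $\bar w_i^2:=n^{-1}\sum_jw_{ij}^2$, and its variance is $(1-q)(nk)^{-1}\sum_jw_{ij}^4$. The averages over $j$ are polynomials in $Z_i$ whose coefficients are within $O_P(n^{-1/2})$ of their population values. So, uniformly in $i$,
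\[
\bar w_i^2=(s_i+\tfrac12\tr\Xi)^2+Z_i^\top\Xi Z_i+\tfrac12\tr\Xi^2+o_P(1).
\]
W.h.p.\ all $i$ therefore have $\bar w_i\le s_i+C$ and variance at most $CL^2$. An extreme $i$ has $\bar w_i=s_i+\frac12\tr\Xi+\lambda_1+o_P(1)$ and variance $(1+o_P(1))s_i^4/k$, where $s_i/\sqrt k\to\lambda_d$.

There are $O_P(1)$ extreme indices. Any two of their sums share only one bounded term, while the standard deviations have order $L$. By Lindeberg's theorem and the delta method, the variables $\sqrt k\rho_i-\bar w_i$ for extreme $i$ are, conditionally on $Z$, asymptotically independent $\mathcal N(0,\lambda_d^2/4)$. The extreme values of $\sqrt k(\rho_i-\lambda_d)/\lambda_1$ thus converge to the points
\[
y+1+\frac{\tr\Xi}{2\lambda_1}+\frac{\psi}{2\kappa},
\]
where $y$ runs over the Poisson process and the $\psi$ are independent standard normal marks. The number of these points above $u$ is Poisson. As $b\to\infty$, its mean increases to
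\[
c_0e^{-\xi-u}\,e^{1+\tr\Xi/(2\lambda_1)}\,\E e^{\psi/(2\kappa)}=\beta e^{-\xi-u}.
\]

It remains to exclude the other indices. Let $b$ be large in terms of $u$, and let $y_i\le-b$. For $\sqrt k\rho_i$ to exceed $\lambda_1(b_n+u)$, the sum $k\rho_i^2$ must exceed its mean by at least $cL|y_i|$. Since $|y_i|\le b_n\le CL$, Bernstein's inequality bounds the conditional probability of this by $e^{-cy_i^2}$. Finally,
\[
\E\sum_i1\{y_i\le-b\}e^{-cy_i^2}\le C\sum_{j\ge b}e^{2j-cj^2},
\]
which tends to zero as $b\to\infty$, uniformly in $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
The limit law in Lemma \ref{lem:gumbel} is continuous. This gives the limit of $\Pp(\Ev_n)$, and it shows that w.h.p.\ $|\rho_*-\lambda_d|>k^{-11/20}$.

On $\Ev_n$, Lemma \ref{lem:fine} then gives $\mathcal G_n$ up to probability $o(1)$, because $11/20<3/5<2/3$. By \eqref{eq:rho}, w.h.p.\ only indices in $S$ can have $\rho_i\ge\lambda_d$. Also, w.h.p.\ vertex $1$ is neither in $S$ nor adjacent to $S$. So $\Ev_n$ is determined without vertex $1$ up to probability $o(1)$, and Lemma \ref{lem:gap} applies.

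On the complement of $\Ev_n$, up to probability $o(1)$, some $i\in S$ has $\rho_i>\lambda_d+k^{-11/20}$. With $r=\#\{j:\lambda_j>\lambda_d\}$, Lemma \ref{lem:stars} gives $\mu_{r+1}\ge\lambda_d+k^{-11/20}-O_P(1/k)$. Since $\hat\lambda_{r+1}=\lambda_d+O_P(n^{-1/2})$, Lemma \ref{lem:collapse}(b) gives collapse.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}

Put $\delta=L/\sqrt k$, so that $\delta\to0$, and let
\[
r_n=\lambda_1L^{3/2}\sqrt{(1-q)/(\lambda_dk)},
\]
which has order $\delta\sqrt L$. By \eqref{eq:crude}, w.h.p.\ $\|G\|\le C\delta$. So $\mathcal G_n$ holds w.h.p., and we take $W_n$ from Lemma \ref{lem:gap}. Write $\ell_i=\Xi^{-1}(GZ)_i$.

\begin{lemma}\label{lem:sup}
We have $\max_i\|W_n^\top Y_i-X_i-\ell_i\|=o_P(r_n)$.
\end{lemma}

\begin{proof}
Let $g$ be $\one$ or a column of $Z$. Condition on a value of $Z$ with $s_*\le CL$ and $\|Z\|_F\le C\sqrt n$. If $h$ is independent of row $i$ of $A$, Bernstein's inequality gives, with probability at least $1-n^{-5}$,
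\begin{equation}\label{eq:bern}
\Bigl|\sum_{j\ne i}G_{ij}h_j\Bigr|\le C\bigl(\delta\sqrt L\,\|h\|/\sqrt n+\delta^2\|h\|_\infty\bigr).
\end{equation}
In particular $\|Gg\|_\infty\le C\delta\sqrt L$ w.h.p. We claim that w.h.p.
\begin{equation}\label{eq:res}
\sup_{0\le t\le2/\lambda_d}\|(I-tG)^{-1}g-g-tGg\|_\infty\le C\delta^2\sqrt L .
\end{equation}

Fix $t$ and put $u=(I-tG)^{-1}g$. Let $G^{(i)}$ be $G$ with row and column $i$ deleted. Let $G_i$ and $g_{-i}$ be row $i$ of $G$ and the vector $g$, each with coordinate $i$ deleted. Put $R_i=(I-tG^{(i)})^{-1}$ and $h=(R_i-I)g_{-i}$. Set $h=0$ instead if $\|tG^{(i)}\|>1/2$, which w.h.p.\ happens for no $i$ and $t$. The equation $u=g+tGu$ gives
\[
u_{-i}=R_ig_{-i}+tu_iR_iG_i,\qquad
u_i-g_i-t(Gg)_i=tG_i^\top h+t^2u_iG_i^\top R_iG_i .
\]
We have $\|h\|\le C\delta\sqrt n$, and the first identity gives $\|h\|_\infty\le2\|u\|_\infty+\|g\|_\infty$. The vector $h$ is independent of row $i$ of $A$. So \eqref{eq:bern} and the second identity give
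\[
\|u-g-tGg\|_\infty\le C\delta^2(\sqrt L+\|u\|_\infty).
\]
As $\delta\to0$, this implies $\|u\|_\infty\le C\sqrt L$, and hence the bound in \eqref{eq:res} for this $t$. A union bound covers all $i$ and a grid of values of $t$ with spacing $n^{-2}$. The vector in \eqref{eq:res} is $C\delta\sqrt n$-Lipschitz in $t$, so \eqref{eq:res} follows.

A column $y$ of $Y$ with eigenvalue $\mu$ satisfies
\[
(I-G/\mu)y=X\,\frac{X^\top y}{n\mu}-\one\,\frac{\one^\top Gy}{n\mu}.
\]
W.h.p.\ $\mu\ge\lambda_d/2$, the coefficients of $X$ are bounded, and the coefficient of $\one$ is $O(\delta)$. Put $C_n=n^{-1}X^\top Y\Lambda^{-1}$. By \eqref{eq:res}, uniformly over the rows,
\[
Y=XC_n+GXC_n\Lambda^{-1}+O_P(\delta+\delta^2\sqrt L).
\]
By \eqref{eq:lin} and Lemma \ref{lem:moments}, $\|YW_n-X\|_F=O_P(\sqrt{n/k})$. So $n^{-1}X^\top YW_n$ and $W_n^\top\Lambda W_n=n^{-1}(YW_n)^\top YW_n$ both equal $\Xi+O_P(k^{-1/2})$. Hence
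\[
C_nW_n=I+O_P(k^{-1/2}),\qquad C_n\Lambda^{-1}W_n=\Xi^{-1}+O_P(k^{-1/2}).
\]
Uniformly, the rows of $X$ are $O_P(\sqrt L)$, those of $GZ$ are $O_P(\delta\sqrt L)$, and those of $G(X-Z)$ are $O_P(\delta\sqrt{L/n})$. All the remainders are therefore $o_P(\delta\sqrt L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Put $t_i=s_i/(\lambda_1L)$, and let $f$ be a fixed unit vector. Given $Z$,
\[
f^\top\ell_i=-k^{-1}\sum_j(A_{ij}-q)\,w_{ij}\,f^\top\Xi^{-1}Z_j
\]
is a sum of independent centered terms. W.h.p.\ they are bounded by $CL^{3/2}/k=o(r_n/L)$. By \eqref{eq:w} and the law of large numbers, the conditional variance is
\begin{equation}\label{eq:var}
\frac{r_n^2}{L}\bigl(t_i^2\,\lambda_df^\top\Xi^{-1}f+o_P(1)\bigr),
\end{equation}
uniformly in $i$. Note that $\lambda_df^\top\Xi^{-1}f\le1$.

\emph{Upper bound.} Fix $a>(2/3)^{3/2}$. The minimum of $t+a^2/(2t^2)$ over $t>0$ is $\frac32a^{2/3}>1$. So for some $\varepsilon>0$ we have $t+a^2/(2(t^2+\varepsilon))\ge1+\varepsilon$ for all $t\ge0$. By Bernstein's inequality, w.h.p.\ for all $i$,
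\[
\Pp(f^\top\ell_i>ar_n\mid Z)\le\exp\Bigl(-\frac{a^2L}{2(t_i^2+\varepsilon)}\Bigr)\le n^{-1-\varepsilon}e^{s_i/\lambda_1}.
\]
W.h.p.\ $s_*\le2\lambda_1L$, and $\E[e^{s_i/\lambda_1};\,s_i\le2\lambda_1L]=L^{O(1)}$ by \eqref{eq:tail}. So these bounds sum to $o_P(1)$. Let $f$ range over an arbitrarily fine finite net of the sphere. With Lemma \ref{lem:sup}, we obtain
\[
\max_i\|W_n^\top Y_i-X_i\|\le\bigl((2/3)^{3/2}+o_P(1)\bigr)r_n .
\]

\emph{Lower bound.} Let $f$ be a unit eigenvector of $\Xi$ for $\lambda_d$. Let $z$ be an eigenvector for $\lambda_1$ with $\|z\|^2=\frac43\lambda_1L$, and put $S'=\{i:\|Z_i-z\|\le1/L\}$. The Gaussian measure of this ball is $n^{-2/3+o(1)}$. So w.h.p.\ $|S'|=n^{1/3+o(1)}$, and $t_i=\frac23+o(1)$ on $S'$.

For $i\in S'$, remove from $f^\top\ell_i$ the terms with $j\in S'$. By Bernstein's inequality they contribute $O_P(L^2\sqrt{|S'|/(nk)}+L^{5/2}/k)=o_P(r_n)$, uniformly in $i$. Given $Z$, the remaining sums are independent for different $i\in S'$. By \eqref{eq:var}, each has variance $(\frac49+o_P(1))r_n^2/L$.

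We use Kolmogorov's exponential lower bound \citep[Theorem 5.2.2]{Stout}. Consider a sum of independent centered variables bounded by $b$, with total variance $\sigma^2$. If $u\to\infty$ and $ub/\sigma\to0$, the sum exceeds $u\sigma$ with probability at least $\exp(-(1+o(1))u^2/2)$.

Fix $0<a<(2/3)^{3/2}$, and take $u\sigma=ar_n$. Then $u$ has order $\sqrt L$ and $ub/\sigma=O(\delta)$. So each of our sums exceeds $ar_n$ with conditional probability at least $n^{-9a^2/8-o(1)}$, and the same holds for its negative. Since $9a^2/8<1/3$, w.h.p.\ both signs occur. Writing $E_i=W_n^\top Y_i-X_i$ and using Lemma \ref{lem:sup}, we find $i,j\in S'$ with
\[
\|E_i-E_j\|\ge(2a-o_P(1))r_n .
\]

Let $W$ attain the minimum in the theorem, and put $\Omega=I-W_n^\top W$. Then $\|W^\top Y_l-X_l\|=\|E_l+\Omega X_l\|$ for every $l$. The upper bound and the minimality of $W$ give $\max_l\|\Omega X_l\|=O_P(r_n)$. Averaging the squares over $l$ gives $\|\Omega\|=O_P(r_n)$. Since $\|X_i-X_j\|\le2/L$,
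\[
2\max_l\|E_l+\Omega X_l\|\ge\|E_i-E_j\|-2\|\Omega\|/L\ge(2a-o_P(1))r_n .
\]
Letting $a$ increase to $(2/3)^{3/2}$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2020)]{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48, 2020.

\bibitem[Alt et~al.(2023)]{ADK} J. Alt, R. Ducatez and A. Knowles. Poisson statistics and localization at the spectral edge of sparse Erd\H os--R\'enyi graphs. \emph{Ann. Probab.} 51, 2023.

\bibitem[Benaych-Georges et~al.(2019)]{BBK} F. Benaych-Georges, C. Bordenave and A. Knowles. Largest eigenvalues of sparse inhomogeneous Erd\H os--R\'enyi graphs. \emph{Ann. Probab.} 47, 2019.

\bibitem[Bordenave et~al.(2020)]{BCN} C. Bordenave, S. Coste and R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. arXiv:2005.06062.

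\bibitem[Cape et~al.(2019)]{Cape} J. Cape, M. Tang and C. E. Priebe. Signal-plus-noise matrix models: eigenvector deviations and fluctuations. \emph{Biometrika} 106, 2019.

\bibitem[Feige and Ofek(2005)]{FO} U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27, 2005.

\bibitem[Keshavan et~al.(2010)]{KMO} R. H. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. \emph{IEEE Trans. Inform. Theory} 56, 2010.

\bibitem[Krivelevich and Sudakov(2003)]{KS} M. Krivelevich and B. Sudakov. The largest eigenvalue of sparse random graphs. \emph{Combin. Probab. Comput.} 12, 2003.

\bibitem[Le et~al.(2017)]{LLV} C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51, 2017.

\bibitem[Lew et~al.(2023)]{LNPR} A. Lew, E. Nevo, Y. Peled and O. E. Raz. Sharp threshold for rigidity of random graphs. \emph{Bull. Lond. Math. Soc.} 55, 2023.

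\bibitem[Li et~al.(2018)]{Li} G. Li, M. Tang, N. Charon and C. E. Priebe. Central limit theorems for classical multidimensional scaling. arXiv:1804.00631; \emph{Electron. J. Stat.} 14, 2020.

\bibitem[Stout(1974)]{Stout} W. F. Stout. \emph{Almost Sure Convergence}. Academic Press, 1974.

\bibitem[Tikhomirov and Youssef(2019)]{TY} K. Tikhomirov and P. Youssef. Outliers in spectrum of sparse Wigner matrices. arXiv:1904.07985.

\bibitem[Torgerson(1952)]{Torgerson} W. S. Torgerson. Multidimensional scaling: I. Theory and method. \emph{Psychometrika} 17, 1952.

\bibitem[Vishwanath and Arias-Castro(2025a)]{VA1} S. Vishwanath and E. Arias-Castro. Minimax optimality of classical scaling under general noise conditions. arXiv:2502.00947.

\bibitem[Vishwanath and Arias-Castro(2025b)]{VA2} S. Vishwanath and E. Arias-Castro. Confidence sets for multidimensional scaling. arXiv:2510.22452.

\bibitem[Xie(2021)]{Xie} F. Xie. Entrywise limit theorems of eigenvectors for signal-plus-noise matrix models with weak signals. arXiv:2106.09840.

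\bibitem[Zhang et~al.(2018)]{Zhang} H. Zhang, Y. Liu and H. Lei. Localization from incomplete Euclidean distance matrix: performance analysis for the SVD-MDS approach. arXiv:1811.12803.

\end{thebibliography}
\end{document}
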